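# Approximate Riemannian Conjugate Gradient Learning without Critical Slowing Down

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian expectation maximisation (VB EM) becomes slow when the data are close to a configuration at which optima of the free energy appear, split or merge. Honkela et al. (2010) observed that their Riemannian conjugate gradient (RCG) algorithm is hardly affected by a critical overlap of mixture components, but existing conjugate gradient theory does not explain this. We prove that RCG with exact line searches and a sufficiently long restart period has no critical slowing down. In a generic family of problems with one or two parameters, it reaches gradient norm $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, uniformly over compact sets of parameters and iterates. The required period is the number of distinct eigenvalues of the Hessian relative to the Fisher metric, which for mixture models is bounded independently of the sample size. With a shorter period, RCG can need polynomially many iterations in $1/\varepsilon$, as can VB EM. For flatter singularities on a curved valley we find the exact worst-case rate of RCG, and show that no method descending monotonically along straight lines has a better one.

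**Keywords:** variational inference, approximate Riemannian conjugate gradient, critical slowing down, singular Hessian, restarts

## 1. Introduction

The free energy of a variational Bayesian (VB) model depends on the data and the hyperparameters. When these vary, its stationary points move and occasionally collide. At a collision the Hessian is singular, and the linear convergence of EM-type algorithms degenerates. This is known as critical slowing down.

Honkela et al. (2010) introduced the approximate Riemannian conjugate gradient (RCG) algorithm for VB. In one experiment they varied the separation $R$ of the clusters in a mixture of Gaussians. Both VB EM and the plain Riemannian gradient method slowed down near particular values of $R$, while the running time of RCG stayed almost constant (their Figure 6). Their convergence theorem assumes a positive definite Hessian, so it gives no bound that survives a collision.

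In this paper we ask whether the running time of RCG is provably uniform across critical parameter values, and which features of the algorithm this requires. We show that it is uniform across all the collisions that occur generically in families with one or two parameters, including collisions of saddle points. The algorithm needs no modification and no knowledge of the optimal value. With the identity metric, the results apply to the classical Polak–Ribière method.

Two details of their implementation turn out to be essential. The restart period must be long enough, and the parameters handled by VB EM must be updated inside the line search. Dropping either can restore a polynomial slowdown.

Section 2 gives the background and Section 3 describes the results. Sections 4 and 5 apply them to mixtures of Gaussians and to a posterior with a flat ridge, and Section 6 discusses their scope. The theorems are stated formally and proved in Appendices A and B.

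## 2. Background

### 2.1 Variational Bayes and the RCG Algorithm

VB fits an approximation $q(\theta|\xi)$, with $\xi\in\mathbb R^n$, by minimising the free energy

$$\mathcal F_R(\xi)=E_q\{\log q(\theta|\xi)-\log p(X,\theta)\}.$$

The vector $R$ collects the features of the data or the model that we vary. The metric $G_R(\xi)$ is the Fisher information of $q$. We use only that $\mathcal F$ and $G$ are infinitely differentiable in $(R,\xi)$ and that $G$ is positive definite. The subscript $R$ is often omitted.

Write $g_k=\nabla\mathcal F(\xi_k)$ and $\tilde g_k=G(\xi_k)^{-1}g_k$. The search direction of RCG is

$$p_k=-\tilde g_k+\beta_kp_{k-1},\qquad \beta_k=\frac{g_k^T(\tilde g_k-\tilde g_{k-1})}{g_{k-1}^T\tilde g_{k-1}}. \tag{1}$$

We write RCG($m$) for the algorithm that sets $\beta_k=0$ whenever $m$ divides $k$, and call the corresponding iterates *restart points*.

The next iterate $\xi_{k+1}$ is the first point of the ray $\xi_k+\alpha p_k$, $\alpha>0$, at which the directional derivative vanishes. Hence $g_{k+1}^Tp_k=0$, every $p_k$ is a descent direction, and $\mathcal F$ decreases along the whole path. We consider runs in which these points exist, as they do when the sublevel sets are compact. A run that hits a stationary point stays there.

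### 2.2 Degenerate Stationary Points

Let $\xi_*$ be a stationary point of $\mathcal F_{R_*}$, with value $\mathcal F_*$, Hessian $H_*$ and metric $G_*$. Choose affine coordinates $\xi=(x,y)$ centred at $\xi_*$ such that $\dim x=\dim\ker H_*$ and the $yy$ block of $H_*$ is invertible. The equation $\nabla_y\mathcal F_R=0$ has a smooth local solution $y=y_R(x)$. We call its graph the *valley* and define the reduced free energy

$$\phi_R(x)=\mathcal F_R(x,y_R(x)).$$

The stationary point has *order* 2 if $H_*$ is invertible. It has order $\nu\ge3$ if $x$ is a scalar and the first nonvanishing derivative of $\phi_{R_*}$ at zero is the $\nu$th. Points of orders 3 and 4 are called folds and cusps.

By Thom's classification, a generic smooth family with at most two parameters has only stationary points of orders 2, 3 and 4. Points of order 5 occur stably with three parameters (Bröcker and Lander, 1975).

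### 2.3 Convergence near a Singular Hessian

Slow convergence of EM at singular solutions was analysed by Dwivedi et al. (2020), and critical slowing down of the Arimoto–Blahut algorithm by Agmon et al. (2021). Salakhutdinov et al. (2003) and Hensman et al. (2012) showed empirically that conjugate gradients can help when EM is slow.

The classical local theory of nonlinear conjugate gradients requires a positive definite Hessian (Cohen, 1972). The worst-case analysis of Das Gupta et al. (2023) finds no advantage over steepest descent. Linear convergence at simple singularities is known for Newton's method (Griewank, 1985).

The closest result is due to Davis et al. (2025). They alternate short gradient steps with long Polyak steps, and reach accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ gradients near a minimum with fourth-order growth. Their method uses the optimal value, and their analysis rests on the same valley, which they call the Morse ravine. Davis and Drusvyatskiy (2026) simplified the convex case, and Wang et al. (2026) applied the method to overparameterised mixtures. These results concern a fixed objective near its minimum. They do not cover the passage through a collision, where the growth constants degenerate and the minimum may disappear.

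## 3. Riemannian Conjugate Gradient Learning near Critical Parameter Values

The restart period enters through the following condition.

**Condition $S_m$.** In a neighbourhood of every $(R,\xi)$ we can write $\nabla^2\mathcal F=B+O(|\nabla\mathcal F|)$, where $B=B(R,\xi)$ is symmetric and $G^{-1}B$ has at most $m$ distinct eigenvalues.

The condition always holds for the classical period $m=n$.

Our main result, Theorem 1, concerns any compact set of pairs $(R,\xi)$ in which all stationary points have order at most four. Under $S_m$, every run of RCG($m$) that stays in this set finds a point with $|\nabla\mathcal F_R|<\varepsilon$ within

$$C\log(1/\varepsilon) \tag{2}$$

iterations. The constant depends neither on $R$ nor on the starting point.

The mechanism comes from a failure mode of linear conjugate gradients. On a singular quadratic with nonzero slope along the null space, the search direction eventually falls into the null space and the method breaks down (see Lim et al., 2024). For the free energy, such a direction is tangent to the valley, and the line search turns the breakdown into a long step.

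The difficulty is to show that the direction stays accurate enough despite the nonlinearity, the changing metric and possible negative curvature. We prove that where the valley is nearly flat and has slope $\sigma$, a run of $m+1$ steps from a restart lowers $\mathcal F$ by at least a constant times $\sigma^{4/3}$. This is the exponent associated with methods that use third derivatives (Birgin et al., 2017).

The same estimate gives local rates (Theorem 2). RCG converges linearly at points of order at most four. It also converges linearly at minima with fourth-order growth in the setting of Davis et al. (2025), whatever the dimension of the null space. At a point of order $\nu\ge5$,

$$\mathcal F(\xi_k)-\mathcal F_*=O\big(k^{-3\nu/(\nu-4)}\big). \tag{3}$$

Theorem 3 gives the lower bounds in Table 1. In particular, if $G_*^{-1}H_*$ has simple eigenvalues, then period $n$ removes the slowdown and period $n-1$ does not.

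| Method | Iterations, $\nu=3$ | Iterations, $\nu=4$ | Gap after $k$ steps, $\nu\ge5$ |
|---|---|---|---|
| RCG($m$) under $S_m$ | $O(\log(1/\varepsilon))$ | $O(\log(1/\varepsilon))$ | $O(k^{-3\nu/(\nu-4)})$ |
| RCG($m$) when $G_*^{-1}H_*$ has more than $m$ distinct eigenvalues; VB EM | $\Omega(\varepsilon^{-1/2})$ | $\Omega(\varepsilon^{-2/3})$ | $\Omega(k^{-\nu/(\nu-2)})$ |
| Any monotone descent along straight lines, curved valley | | | $\Omega(k^{-3\nu/(\nu-4)})$ |

Table 1: Behaviour at a point of order $\nu$ with positive semidefinite Hessian. Iterations are counted until $|\nabla\mathcal F|<\varepsilon$. The lower bounds are for the worst nearby starting point.

### 3.1 Computational Considerations

In latent variable models $n$ grows with the sample size, so the period $m=n$ is impractical. The Fisher metric allows a much shorter one.

Let the approximation $q(Z|\gamma)$ of the latent variables be a minimal exponential family with mean parameter $\mu(\gamma)$. Let $\lambda\in\mathbb R^{d'}$ be the other parameters optimised by RCG. Suppose that the latent variables interact with the rest of the model through $d$ aggregate statistics, so that

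$$\mathcal F=E\{\log q(Z|\gamma)\}+b^T\mu+\Psi(W^T\mu,\lambda), \tag{4}$$

where $W$ has $d$ columns and the density is taken relative to the base measure of the family. Suppose also that $G$ is block diagonal, with the Fisher information of $q(Z|\gamma)$ as its $\gamma$ block.

In the coordinates $(\mu,\lambda)$, the Hessian of the first term of (4) equals that block. Therefore $\nabla^2\mathcal F-G$ annihilates every vector $(\delta\mu,0)$ with $W^T\delta\mu=0$, and has rank at most $d+d'$. A smooth change of coordinates transforms the Hessian in the same way as the metric, up to a term linear in the gradient. Thus $S_m$ holds in every parametrisation as soon as

$$m\ge d+d'+1. \tag{5}$$

Minimising further global parameters out of the free energy changes only $\Psi$. The results therefore cover exact, smooth VB EM updates made inside the line search.

Updates made between line searches, as in Algorithm 1 of Honkela et al. (2010), behave differently. Suppose that $H_*$ is positive semidefinite with a one-dimensional null space that is not contained in any single block. Then every block has a positive definite Hessian, and Theorem 3(b) gives the same lower bound as for VB EM.

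## 4. Case Study: Mixture of Gaussians

### 4.1 Two Symmetric Components

Let $x_i\sim\mathcal N(z_i\theta,1)$ for $i=1,\dots,N$, where $N\ge2$, the labels $z_i=\pm1$ are equiprobable and $\theta\sim\mathcal N(0,1)$. We take $R$ to be the whole data vector.

Let $q(z_i)\propto e^{\gamma_iz_i}$, and let $q(\theta)$ be Gaussian with mean $\lambda$. Its optimal variance is always $1/(N+1)$. Up to a term independent of $(\lambda,\gamma)$,

$$\mathcal F=\frac{N+1}{2}\lambda^2+\sum_i\big[(\gamma_i-\lambda x_i)\tanh\gamma_i-\log\cosh\gamma_i\big],$$

and $G=\operatorname{diag}(N+1,\operatorname{sech}^2\gamma_1,\dots,\operatorname{sech}^2\gamma_N)$. This has the form (4) with $d=d'=1$.

The valley is $\gamma_i=\lambda x_i$, and

$$\phi(\lambda)=\frac{N+1}{2}\lambda^2-\sum_i\log\cosh(\lambda x_i).$$

For nonzero data, $\phi'(\lambda)/\lambda$ has a positive derivative on $\lambda>0$. All stationary points with $\lambda\ne0$ therefore have order 2. The origin is degenerate exactly when $\sum_ix_i^2=N+1$, and then it has order 4 because $\phi^{(4)}(0)=2\sum_ix_i^4$.

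At the origin, the eigenvalues of $G_*^{-1}H_*$ are $1$ and $1\pm(\sum_ix_i^2/(N+1))^{1/2}$. For critical data these are $0$, $1$ and $2$.

The threshold is thus exactly three for every sample size. For $m\ge3$, the uniform bound (2) holds on every compact set. With $m\le2$, or with VB EM, critical data require $\Omega(\varepsilon^{-2/3})$ iterations in the worst case.

### 4.2 The General Mixture

For $K$ components in $D$ dimensions, the responsibilities interact with the parameters through the weighted counts, sums and second moments. Hence $d\le K(D+1)(D+2)/2$. If RCG optimises the responsibilities and the component means, and the remaining parameters are minimised out, then $d'=KD$.

The overlap experiment of Honkela et al. (2010) has $K=8$, $D=2$ and $N=1000$, so (5) asks for $m\ge65$. They restarted after $\sqrt n$ iterations, where $n=N(K-1)+KD=7016$. This period is about 84 and exceeds the requirement. We have not determined the orders of the stationary points for their data.

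## 5. Case Study: A Flat Curved Ridge

Consider the posterior

$$p(\theta_1,\theta_2)\propto\exp\big[-(\theta_2-\theta_1^2+1)^2-\theta_1^6+15\theta_1^4-41\theta_1^2\big],$$

and a Gaussian approximation with mean $(x,y)$ and fixed unit covariance. Evaluating the Gaussian moments gives $G=I$ and

$$\mathcal F=x^6+(y-x^2)^2+\text{const}.$$

The minimum has order 6 and its valley is a parabola. Over starting points in a small sublevel set, the worst gap after $k$ steps is $\Theta(k^{-9})$ for RCG($m$) with any fixed $m\ge2$. For the Riemannian gradient method it is $\Omega(k^{-3/2})$. No monotone descent along straight lines improves on the exponent 9, even with full knowledge of $\mathcal F$.

## 6. Discussion

The two ingredients of RCG have separate roles at a critical point. Conjugate directions find the tangent of the valley, and the Fisher metric keeps the number of steps needed for this independent of the sample size.

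The restriction to two parameters is sharp. The family

$$x^5+R_1x^3+R_2x^2+R_3x+(y-x^2)^2$$

has a point of order 5 with a curved valley, and such a point persists under small perturbations of the family. By Theorem 3(c), every monotone descent along straight lines needs $\Omega(\varepsilon^{-1/12})$ steps there in the worst case.

Our bounds count iterations, each with one gradient and one exact line search. The method of Davis et al. (2025) needs no line search, so the improvement from $\log^2(1/\varepsilon)$ to $\log(1/\varepsilon)$ concerns the iteration count. Our constants are not explicit, and may depend on $m$ and on the model, including its size. The small gradient guaranteed by (2) may occur near a saddle point or in the bottleneck left by a fold. Inexact line searches and the Powell–Beale restart test are not covered.

## Appendix A. Convergence of the Riemannian Conjugate Gradient Algorithm

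We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$.

**Theorem 1** *Assume $S_m$. Let $\mathcal K$ be a compact set of pairs $(R,\xi)$ in which every stationary point has order 2, 3 or 4. There is a constant $C$ such that, for every $R$, every run of RCG($m$) on $\mathcal F_R$ and every $0<\varepsilon\le1/2$, at most $C\log(1/\varepsilon)$ restart points satisfy both $(R,\xi_k)\in\mathcal K$ and $|g_k|\ge\varepsilon$.*

**Theorem 2** *Assume $S_m$, fix $R$, and let $\xi_*$ be a stationary point. In each of the following cases there are a neighbourhood of $\xi_*$ and constants $c,C>0$ such that the stated bound holds for every run of RCG($m$), for as long as it has stayed in that neighbourhood.*

*(a) If $\xi_*$ has order at most 4, then $\mathcal F(\xi_k)-\mathcal F_*\le Ce^{-ck}$.*

*(b) If $\xi_*$ has order $\nu\ge5$, then $\mathcal F(\xi_k)-\mathcal F_*\le Ck^{-3\nu/(\nu-4)}$.*

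*(c) Let $\xi_*$ be a local minimum, and let $\mathcal S$ be the set of nearby points with value $\mathcal F_*$. If the Hessian has constant rank on $\mathcal S$ and $\mathcal F(\xi)-\mathcal F_*\gtrsim\operatorname{dist}(\xi,\mathcal S)^4$ near $\xi_*$, then the bound in (a) holds.*

Both theorems follow from an estimate for a single restart cycle.

### A.1 Line Searches

Define the unit direction, the slope and the step length by

$$u_k=\frac{p_k}{|p_k|},\qquad r_k=-g_k^Tu_k=\frac{g_k^T\tilde g_k}{|p_k|},\qquad t_k=|\xi_{k+1}-\xi_k|.$$

Between restarts, Equation (1) becomes

$$p_{k+1}=-\tilde g_{k+1}+\frac{\Gamma_{k+1}}{r_k}u_k,\qquad \Gamma_{k+1}=g_{k+1}^T(\tilde g_{k+1}-\tilde g_k). \tag{6}$$

Let $f(t)=\mathcal F(\xi_k+tu_k)$. We call $f''$ the curvature of step $k$. Its mean over the step is $r_k/t_k$. We use two elementary facts.

**(L1)** If $f''\le\chi$ on $[0,T]$, where $\chi>0$, then step $k$ lowers $\mathcal F$ by at least $\frac12r_k\min(T,r_k/\chi)$.

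This follows from $f'(t)\le-r_k+\chi t$. At a restart $r_k\asymp|g_k|$, so, locally uniformly, the decrease is $\gtrsim\min(|g_k|,|g_k|^2)$.

**(L2)** If $t_k\ge T$ and $|f^{(4)}|\le L$ on $[0,T]$, then step $k$ lowers $\mathcal F$ by at least $r_kT/18-LT^4/24$.

Indeed, by Markov's inequality for polynomials, the cubic Taylor polynomial of $f-f(0)$ has modulus at least $r_kT/18$ somewhere on $[0,T]$. The remainder is at most $LT^4/24$, and $f$ is decreasing there.

### A.2 One Restart Cycle

**Lemma 1** *For every $L\ge1$ and $m\ge1$ there is $c>0$ with the following property. Let RCG($m$) start at $\xi_0=0$, where $G(0)=I$. Suppose that, on the ball $|\xi|\le1/L$, the derivatives of $\mathcal F$ of orders two to four and the first derivative of $G^{-1}$ are bounded by $L$.*

*Let $H$ be a symmetric matrix with at most $m-1$ distinct nonzero eigenvalues, all with modulus in $[1/L,L]$. Let $P$ be the orthogonal projection onto $\ker H$, and put $\sigma=|Pg_0|$. If*

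$$0<\sigma\le\tau^3\le1,\qquad \|\nabla^2\mathcal F(0)-H\|\le L\tau^2,\qquad \|\nabla^3\mathcal F(0)[P\cdot,P\cdot,P\cdot]\|\le\frac{L\tau^4}{\sigma},$$

*then $\mathcal F(\xi_0)-\mathcal F(\xi_{m+1})\ge c\,\sigma^2/\tau^2$.*

**Proof** Put $a=\sigma/\tau^3\le1$, and replace $\mathcal F(\xi)$ by $\mathcal F(a\xi)/a^2$ and $G(\xi)$ by $G(a\xi)$. This rescales the iterates and preserves the hypotheses. We may therefore assume $\sigma=\tau^3$, and must prove a decrease of $c\tau^4$.

Suppose that no such $c$ exists. Then there is a sequence of instances with

$$\mathcal F(\xi_0)-\mathcal F(\xi_{m+1})=o(\tau^4). \tag{7}$$

All asymptotic notation in this proof refers to that sequence, and we pass to subsequences freely. By (L1), $|g_0|=o(\tau^2)$. Since $|g_0|\ge\tau^3$, we have $\tau\to0$.

Let $Q=I-P$. For $|\xi|=O(\tau)$, Taylor's theorem gives

$$\nabla^2\mathcal F(\xi)=H+O(\tau^2+|\xi|),\qquad G(\xi)^{-1}=I+O(|\xi|). \tag{8}$$

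The hypothesis on the third derivative also gives $P\nabla^2\mathcal F(\xi)P=O(\tau^2+|Q\xi|)$. Hence, for unit vectors $u$,

$$u^T\nabla^2\mathcal F(\xi)u=u^THu+O\big(\tau^2+|Q\xi|+|\xi|\,|Qu|\big). \tag{9}$$

*Step 1: the singular quadratic.* Let hats denote the quantities of linear conjugate gradients applied to $g_0^T\xi+\frac12\xi^TH\xi$. As long as the previous directions have positive curvature, the gradients are mutually orthogonal, the directions are $H$-conjugate, and

$$\hat p_k=-|\hat g_k|^2\sum_{j\le k}\frac{\hat g_j}{|\hat g_j|^2}$$

(Hestenes and Stiefel, 1952; see Lim et al., 2024, for singular $H$). Moreover $P\hat g_j=Pg_0\ne0$ for all $j$.

Let $\rho_k=|\hat g_k|^2/|\hat p_k|$ be the slope, and put $s_k=|Q\hat u_k|$. The formula for $\hat p_k$ gives $|P\hat u_k|=\tau^3/\rho_k$ and

$$\rho_k^{-2}=\sum_{j\le k}|\hat g_j|^{-2},\qquad s_k^2=1-\tau^6/\rho_k^2. \tag{10}$$

Thus $\rho_k$ and $s_k$ decrease with $k$, and $\tau^3\le\rho_k\le|g_0|=o(\tau^2)$. Since $\hat g_{k+1}\perp\hat u_k$,

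$$\sin\angle(\hat u_k,\hat u_{k+1})=\frac{|\hat g_{k+1}|}{|\hat p_{k+1}|}=\frac{\rho_{k+1}}{|\hat g_{k+1}|}=\Big(1-\frac{\rho_{k+1}^2}{\rho_k^2}\Big)^{1/2}\le s_k. \tag{11}$$

Put $\eta_k=\tau^4/\rho_k$ and $\omega_k=\eta_k/s_k\in(0,\infty]$. The numbers $\eta_k$ increase with $k$ and lie in $[\tau^2,\tau]$. When $s_k>0$, put also

$$b_k=\frac{\rho_k}{s_k},\qquad \ell_k=\frac{\rho_k}{s_k^2},\qquad e_k=\frac{\tau^4}{s_k^2}=\ell_k\eta_k=b_k\omega_k.$$

Equation (10) implies $\tau/s_k\le\tau+\omega_k$ and $b_k=\rho_ks_k+\tau^2\omega_k$. Consequently, whenever $\omega_k\to0$,

$$\tau=o(s_k),\qquad b_k=o(\tau^2),\qquad \ell_k=\frac{\eta_kb_k^2}{\tau^4}=o(\eta_k),\qquad \eta_ks_k=\frac{\tau^4}{b_k}\ge\tau^2. \tag{12}$$

Call the index $k$ *regular* if $\omega_k\to0$ and $\hat u_k^TH\hat u_k\gtrsim s_k^2$. Examining $k=0,1,\dots$ in turn and passing to subsequences, we find an index $J$ such that $0,\dots,J-1$ are regular and one of the following holds:

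- (A) $\omega_J\gtrsim1$;
- (B) $\omega_J\to0$ and $\limsup\hat u_J^TH\hat u_J/s_J^2\le0$.

To see that the process stops, note that the vectors $Q\hat p_j$ lie in the Krylov space of $Qg_0$, whose dimension is at most $m-1$. Those with regular indices are conjugate and have positive curvature, so they are linearly independent. Hence $J\le m-1$. In case (B), $Q\hat p_J$ is nonzero and conjugate to the earlier vectors, so it is independent of them and $J\le m-2$.

*Step 2: RCG follows the quadratic up to index $J$.* Set $s_{-1}=1$ and $e_{-1}=\tau^4$. We claim that for $k\le J$,

$$\begin{gathered}u_k=\hat u_k+O(\eta_k),\qquad \xi_k=O(\eta_k),\qquad Q\xi_k=O(\tau^2),\\ g_k=\hat g_k+O(e_{k-1}),\qquad r_k=\rho_k\big(1+O(\eta_k/s_{k-1})\big).\end{gathered} \tag{13}$$

Here $\eta_k/s_{k-1}\le\omega_k$, and also $\eta_k/s_{k-1}\le\tau/s_{k-1}\to0$.

The claim is trivial for $k=0$. Assume it for a regular $k$. Then $|Qu_k|=O(s_k)$. By (12), the points $\xi=\xi_k+tu_k$ with $t=O(\ell_k)$ satisfy $\xi=O(\eta_k)$ and $Q\xi=O(\tau^2)$. By (9) and (12), the curvature at these points is

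$$\hat u_k^TH\hat u_k+O(\eta_ks_k)=\hat u_k^TH\hat u_k\,(1+O(\omega_k)).$$

The step length for the quadratic is $\hat t_k=\rho_k/\hat u_k^TH\hat u_k\asymp\ell_k$. It follows that $t_k=\hat t_k(1+O(\omega_k))$, which proves both bounds on $\xi_{k+1}$. By (8),

$$g_{k+1}-g_k=t_k\big(H\hat u_k+O(\eta_k)\big)=\hat t_kH\hat u_k+O(e_k),$$

so $g_{k+1}=\hat g_{k+1}+O(e_k)$.

By orthogonality, both $|\hat g_k|$ and $|\hat g_{k+1}|$ are at most $|\hat t_kH\hat u_k|=O(b_k)$. Therefore $\tilde g_j=\hat g_j+O(e_k)$ for $j=k,k+1$, and $\Gamma_{k+1}=|\hat g_{k+1}|^2+O(b_ke_k)$. This gives

$$\frac{\Gamma_{k+1}}{r_k}=\frac{|\hat g_{k+1}|^2}{\rho_k}+O(e_k/s_k)=O(\ell_k).$$

Substituting into (6), we obtain

$$p_{k+1}=\hat p_{k+1}+O(e_k)+O(e_k/s_k)\,\hat u_k,$$

where the last coefficient is a scalar.

The last error term is the largest, but it is almost parallel to $\hat p_{k+1}$. By (11), the component of $\hat u_k$ orthogonal to $\hat u_{k+1}$ has length at most $s_k$, and $|\hat p_{k+1}|\ge\rho_{k+1}/s_k^2=e_k/\eta_{k+1}$. Hence

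$$\frac{p_{k+1}}{|\hat p_{k+1}|}=\big(1+O(\eta_{k+1}/s_k)\big)\hat u_{k+1}+O(\eta_{k+1}).$$

This proves the bound on $u_{k+1}$.

Finally, (11) gives $e_k/|\hat g_{k+1}|\le\eta_{k+1}/s_k$. Both the numerator and the denominator of $r_{k+1}=g_{k+1}^T\tilde g_{k+1}/|p_{k+1}|$ thus have relative error $O(\eta_{k+1}/s_k)$. This completes the proof of (13).

*Step 3: case (A).* Here $s_J=O(\eta_J)=O(\tau)$, so $|Qu_J|=O(\tau)$. By (9) and (13), the curvature of step $J$ is $O(\tau^2)$ for $0\le t\le\tau$. Since $r_J\gtrsim\tau^3$, (L1) gives a decrease $\gtrsim\tau^4$. This contradicts (7).

*Step 4: case (B).* Write $s=s_J$, $u=u_J$ and $w=Hu$. Then

$$\tau=o(s),\qquad |Qu|\asymp|w|\asymp s,\qquad u^THu\le o(s^2).$$

We also have $|g_J|=O(r_J/s)$. This is clear if $J=0$. Otherwise, $|g_J|\asymp|\hat g_J|$ by Step 2, and (10) gives $|\hat g_J|/\rho_J\le1+|\hat g_J|/\rho_{J-1}=O(1/s_{J-1})$.

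We show that the direction hardly turns during the rest of the cycle:

$$u_j=u+o(s),\qquad r_j\gtrsim\tau^3\qquad(J\le j\le m-1). \tag{14}$$

This holds for $j=J$. Assume it for the indices $J,\dots,j$. Then $t_J,\dots,t_j$ are all $o(\tau)$, since otherwise (L2), with $T$ a small fixed multiple of $\tau$, would contradict (7).

On these steps $|\xi|=O(\tau)=o(s)$ and $|Q\xi|=o(s^2)$. By (9), their mean curvatures $\chi_i=r_i/t_i>0$ are $o(s^2)$. In particular $|g_J|=O(\chi_Jt_J/s)=o(t_Js)$.

By (8), $g_{i+1}-g_i=t_i(w+o(s))$ for $J\le i\le j$. With $T_j=t_J+\dots+t_j$, it follows that

$$g_{j+1}=T_j(w+o(s)),\qquad \tilde g_{j+1}=T_j(w+o(s)). \tag{15}$$

The change of metric contributes $O(t_j|g_j|)=o(t_js)$ to $\tilde g_{j+1}-\tilde g_j$. This difference therefore equals $t_j(w+o(s))$, and

$$\Gamma_{j+1}=T_jt_j|w|^2(1+o(1))>0.$$

If $j<m-1$, Equation (6) now shows that $p_{j+1}$ is a positive multiple of

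$$v_j=u_j-\chi_j\frac{w+o(s)}{|w|^2}=u+o(s). \tag{16}$$

Using $g_{j+1}^Tu_j=0$, we also get $r_{j+1}=\chi_jT_j(1+o(1))\gtrsim r_j$. This proves (14), and (15) holds up to $j=m-1$.

Thus $|g_m|\asymp sT_{m-1}$. Since $\xi_m$ is a restart point, (L1) and (7) imply

$$sT_{m-1}=o(\tau^2). \tag{17}$$

Let $\bar H$ be the mean of the Hessian over step $J$. Then $u^T\bar Hu=\chi_J$ and $\bar Hu=w+o(s)$. By (16),

$$v_J^T\bar Hv_J=\chi_J-2\chi_J(1+o(1))+O(\chi_J^2/s^2)<0.$$

So $u_{J+1}^T\nabla^2\mathcal F(\xi)u_{J+1}$ is negative at some point of step $J$.

The derivative of this quantity along steps $J$ and $J+1$ is $O(s)$. Indeed, all the directions involved have $Q$-components $O(s)$, and $\nabla^3\mathcal F(\xi)[P\cdot,P\cdot,P\cdot]=O(\tau)$. By (17), the curvature of step $J+1$ is therefore at most $o(\tau^2)$ throughout. Its mean, however, is $r_{J+1}/t_{J+1}$, where $r_{J+1}\gtrsim\tau^3$ and $t_{J+1}=o(\tau)$. This is a contradiction. ∎

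### A.3 Reduction to the Valley

Consider a stationary point with singular Hessian, in the coordinates of Section 2.2. For a nearby point $\xi=(x,y)$, put $\bar\xi=(x,y_R(x))$ and $g=\nabla\mathcal F(\xi)$. Since $\nabla_y\mathcal F(\bar\xi)=0$ and the $yy$ block of the Hessian is invertible,

$$\nabla\mathcal F(\bar\xi)=(\nabla\phi(x),0),\qquad |\xi-\bar\xi|\lesssim|g|,\qquad |\mathcal F(\xi)-\phi(x)|\lesssim|\xi-\bar\xi|^2. \tag{18}$$

In particular $|\nabla\phi(x)|\lesssim|g|$. Define

$$\sigma=|\nabla\phi(x)|,\qquad \tau^2=\max\Big\{\sigma^{2/3},\ \|\nabla^2\phi(x)\|,\ \big(\sigma\|\nabla^3\phi(x)\|\big)^{1/2}\Big\}.$$

**Lemma 2** *Assume $S_m$. Uniformly for $(R,\xi_k)$ near $(R_*,\xi_*)$, a restart at $\xi_k=(x,y)$ gives*

$$\mathcal F(\xi_k)-\mathcal F(\xi_{k+m+1})\gtrsim|g_k|^2+\sigma^2/\tau^2,$$

*where the last term is read as zero if $\sigma=0$.*

**Proof** Write $\xi=\xi_k$. The first term comes from (L1), so we may assume $|g|<\sigma/\tau\le\tau^2$. The matrix $\nabla^2\phi_{R_*}(0)$ is a Schur complement of $H_*$, and it vanishes because $H_*$ has rank $\dim y$. Hence $\tau$ is as small as we wish.

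Let $\mathcal T$ be the tangent space of the valley at $\bar\xi$. It consists of the vectors $h=(a,y_R'(x)a)$. By (18),

$$\nabla^2\mathcal F(\bar\xi)h=(\nabla^2\phi(x)a,0),\qquad \mathcal F(\bar\xi+th)=\phi(x+ta)+O(t^4).$$

Thus the first three derivatives of $\mathcal F$ at $\bar\xi$ along $\mathcal T$ are those of $\phi$.

The point $\xi$ is at distance $O(\sigma/\tau)$ from $\bar\xi$. Taylor's theorem gives the following three facts at $\xi$.

- For $h\in\mathcal T$ we have $|\nabla^2\mathcal F(\xi)h|\lesssim\tau^2|h|$.
- The third derivative restricted to $\mathcal T$ is $O(\tau^4/\sigma+\tau^2)=O(\tau^4/\sigma)$.
- The first derivative restricted to $\mathcal T$ has norm $\asymp\sigma$, because it differs from its value at $\bar\xi$ by $O(\tau\sigma+\sigma^2/\tau^2)=O(\tau\sigma)$.

RCG is invariant under affine changes of coordinates. We may therefore move $\xi$ to the origin and make $G(\xi)=I$, which affects only the constants.

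The matrix $B$ of Condition $S_m$ is within $O(\tau^2)$ of $\nabla^2\mathcal F(\xi)$. It is close to $H_*$, so $\dim y$ of its eigenvalues are bounded away from zero. The other $\dim x$ eigenvalues are $O(\tau^2)$, by the first fact and the minimax principle for $B^2$.

Let $P$ be the spectral projection for the small eigenvalues, and put $H=B(I-P)$. Then $H$ has at most $m-1$ distinct nonzero eigenvalues and is within $O(\tau^2)$ of the Hessian.

For $h\in\mathcal T$ we have $|(I-P)h|\lesssim|Bh|\lesssim\tau^2|h|$. Since the dimensions agree, $P$ is within $O(\tau^2)$ of the orthogonal projection onto $\mathcal T$. Hence $|Pg|\asymp\sigma$ and $\nabla^3\mathcal F(\xi)[P\cdot,P\cdot,P\cdot]=O(\tau^4/\sigma)$. Lemma 1 now applies with a constant multiple of $\tau$. ∎

### A.4 Proofs of the Convergence Theorems

The next lemma is a descent inequality of Łojasiewicz type (compare Attouch and Bolte, 2009). To make it uniform in $R$, we measure the distance to a set of values that also records bottlenecks containing no stationary point.

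**Lemma 3** *Assume $S_m$, let $\xi_*$ have order $\nu$, and put $a=\max\{1,4(\nu-1)/(3\nu)\}$. There are sets $V_R$ of at most $\nu-1$ real numbers, with $V_{R_*}=\{\mathcal F_*\}$, such that uniformly for restart points near $(R_*,\xi_*)$,*

$$\mathcal F(\xi_k)-\mathcal F(\xi_{k+2m})\gtrsim|g_k|^2+\operatorname{dist}(\mathcal F(\xi_k),V_R)^a. \tag{19}$$

**Proof** If $\nu=2$, let $V_R$ consist of the value at the nearby stationary point of $\mathcal F_R$. The distance in (19) is then $O(|g_k|^2)$, and (L1) suffices.

Let $\nu\ge3$. At $(R_*,0)$, the function $\phi_R'(x)$ vanishes to order exactly $\nu-1$ in $x$. By the Malgrange preparation theorem (Bröcker and Lander, 1975), it is locally a nonvanishing smooth function times a monic polynomial in $x$:

$$\phi_R'(x)=U(R,x)\prod_{i=1}^{\nu-1}(x-z_i(R)).$$

The complex roots $z_i(R)$ tend to zero as $R\to R_*$. Put

$$V_R=\{\phi_R(\operatorname{Re}z_i(R)):1\le i\le\nu-1\},\qquad \delta=\min_i|x-z_i(R)|.$$

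For $|x'-x|\le\delta$ we have $|x'-z_i|\le2|x-z_i|$, and hence $|\phi'(x')|\lesssim\sigma$. Integrating from $x$ to the real part of the nearest root and using (18), we get

$$\operatorname{dist}(\mathcal F(\xi_k),V_R)\lesssim|g_k|^2+\sigma\delta.$$

If $\delta=0$, we are done by (L1). Otherwise the product formula gives

$$|\phi''|\lesssim\sigma/\delta,\qquad |\phi'''|\lesssim\sigma/\delta^2,\qquad \sigma\gtrsim\delta^{\nu-1}.$$

The first two bounds imply $\sigma^2/\tau^2\gtrsim\min(\sigma^{4/3},\sigma\delta)$. The third implies $\sigma\delta\lesssim\sigma^{\nu/(\nu-1)}$. Together they give $\sigma^2/\tau^2\gtrsim(\sigma\delta)^a$. Since $m+1\le2m$, Lemma 2 yields (19). ∎

**Proof of Theorem 1** Near every stationary point in $\mathcal K$, inequality (19) holds with $a=1$. Near every other point of $\mathcal K$ it holds with $a=1$ and $V_R=\{0\}$, because the gradient is bounded away from zero.

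Cover $\mathcal K$ by finitely many such neighbourhoods. For a given $R$, let $V$ be the union of the corresponding sets. Its size is bounded independently of $R$. Put

$$\psi(v)=\varepsilon^2+\operatorname{dist}(v,V),\qquad f_i=\mathcal F(\xi_{im}).$$

Every restart point counted in the theorem satisfies $f_i-f_{i+2}\ge c\psi(f_i)$, for a fixed $c\in(0,1]$. Since $\psi$ is 1-Lipschitz, the integral of $1/\psi$ over the interval $(f_i-c\psi(f_i),f_i)$ is at least $c/2$.

These intervals lie in a fixed bounded interval $I$. As $f_i$ is nonincreasing, they cover no point more than twice. Their number is therefore at most

$$\frac4c\int_I\frac{dv}{\varepsilon^2+\operatorname{dist}(v,V)}=O(\log(1/\varepsilon)).\qquad∎$$

**Proof of Theorem 2** Put $\Delta_i=\mathcal F(\xi_{im})-\mathcal F_*$. There is nothing to prove once $\Delta_i\le0$. In cases (a) and (b), Lemma 3 gives $\Delta_{i+2}\le\Delta_i-c\Delta_i^a$. For $a=1$ this is geometric decay. For $a>1$ it gives $\Delta_i=O(i^{-1/(a-1)})$, and $1/(a-1)=3\nu/(\nu-4)$.

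In case (c) we may assume that $H_*$ is singular. The set $\mathcal S$ lies in the valley. Let $\bar x$ be a point of its $x$-projection nearest to $x$, and put $\delta=|x-\bar x|$. Constant rank gives $\nabla^2\phi(\bar x)=0$, and minimality then gives $\nabla^3\phi(\bar x)=0$. Taylor's theorem and the growth assumption imply

$$\phi(x)-\mathcal F_*\asymp\delta^4,\qquad \nabla\phi(x)^T(x-\bar x)=4(\phi(x)-\mathcal F_*)+O(\delta^5).$$

Hence $\sigma\asymp\delta^3$ and $\tau\lesssim\delta$, so that $\sigma^2/\tau^2\gtrsim\phi(x)-\mathcal F_*$. Lemma 2 and (18) give $\Delta_{i+2}\le(1-c)\Delta_i$. ∎

## Appendix B. Lower Bounds

A *monotone straight-line method* is any method that moves along straight segments on which $\mathcal F$ is nonincreasing. Each segment counts as one step.

**Theorem 3** *Let $\xi_*$ have order $\nu\ge3$, with $H_*$ positive semidefinite and $\phi^{(\nu)}(0)>0$. Consider one of the following.*

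*(a) RCG($m$), where $G_*^{-1}H_*$ has more than $m$ distinct eigenvalues. Put $b=2$.*

*(b) A monotone straight-line method that changes one block of coordinates at a time, where every diagonal block of $H_*$ is positive definite. Put $b=2$.*

*(c) Any monotone straight-line method, where $\nu\ge5$ and the valley is curved, that is, $y''(0)\ne0$. Put $b=4$.*

*There is $c>0$ such that, for every small $h>0$, some starting point within $O(h)$ of $\xi_*$ gives*

$$|g_k|\ge ch^{\nu-1}\quad\text{and}\quad\mathcal F(\xi_k)-\mathcal F_*\ge ch^\nu\qquad\text{for all }k\le ch^{-(\nu-b)/(b-1)}.$$

Case (b) includes VB EM for conjugate-exponential models. There the diagonal blocks of $H_*$ are Fisher matrices, and each update moves to the unique stationary point of its block. Near $\xi_*$ this is a nearby minimum, and $\mathcal F$ is convex on the segment leading to it.

**Proof** Start at

$$\xi_0=(h,\ y(h)+\phi'(h)z).$$

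We take $z=0$ in cases (b) and (c), and choose a fixed $z$ for case (a) below. Then $\mathcal F(\xi_0)-\mathcal F_*=O(h^\nu)$.

Truncate the path when its length reaches $h/2$. On the truncated path $h/2\le x\le3h/2$. Since the $yy$ block is positive definite, $\mathcal F\ge\phi(x)\ge\mathcal F_*+ch^\nu$ there, and (18) gives $|\nabla\mathcal F|\gtrsim h^{\nu-1}$. If the length never reaches $h/2$, we are done.

We show below that on each segment of the truncated path, either the second or the $b$th derivative in its direction is bounded below by a positive constant. Taking a finite difference of that order shows that $\mathcal F$ varies by $\gtrsim t^b$ on a segment of length $t\le1$. By monotonicity this variation is a decrease, so $\sum_jt_j^b\lesssim h^\nu$. If the truncated path has $k$ segments, Hölder's inequality gives

$$h/2=\sum_jt_j\lesssim k^{1-1/b}h^{\nu/b}.$$

Thus $k\gtrsim h^{-(\nu-b)/(b-1)}$, as required.

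In case (b), the bound on the second derivative is immediate.

In case (c), the second derivative at $\xi_*$ is positive in every direction except the null direction $v=(1,y'(0))$. In that direction,

$$\mathcal F(\xi_*+tv)=\mathcal F_*+\tfrac18t^4\,y''(0)^T(H_*)_{yy}\,y''(0)+O(t^5),$$

so the fourth derivative is positive. Continuity and compactness of the unit sphere give the required bound near $\xi_*$.

For case (a) we use the monotone quantity of Akaike (1959) and Forsythe (1968). For a symmetric matrix $B$, a metric $G$ and a gradient $g\ne0$, put $A=G^{-1}B$ and $v=G^{-1}g$, and define

$$\Pi(B,G,g)=\min_\pi\frac{\|\pi(A)v\|_G}{\|v\|_G},$$

where $\pi$ ranges over monic polynomials of degree $m$. This is positive exactly when $v$ has components in more than $m$ eigenspaces of $A$. The roots of $\pi$ may be restricted to a bounded interval containing the spectrum, so $\Pi$ is locally Lipschitz in $(B,G,g/|g|)$.

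When $\Pi>0$, a completed cycle of $m$ linear conjugate gradient steps replaces $v$ by a nonzero multiple of $v'=\pi_*(A)v$, where $\pi_*$ is the minimiser. The vector $v'$ is $G$-orthogonal to $v,\dots,A^{m-1}v$. Every monic $\pi$ of degree $m$ therefore satisfies

$$\langle\pi(A)v',v\rangle_G=\langle v',\pi(A)v\rangle_G=\|v'\|_G^2.$$

By the Cauchy–Schwarz inequality, the cycle does not decrease $\Pi$.

We now choose $z$. As $h\to0$,

$$g_0=\phi'(h)\big[(1,0)+H_*(0,z)+o(1)\big].$$

The vectors $(1,0)+H_*(0,z)$ fill an affine hyperplane that misses the origin. Such a hyperplane is not covered by finitely many proper linear subspaces. We can thus fix $z$ so that

$$\Pi_0=\Pi\big(H_*,G_*,(1,0)+H_*(0,z)\big)>0.$$

Let $\mathcal V$ be the compact set of unit vectors $g$ with $\Pi(H_*,G_*,g)\ge\Pi_0/4$. Consider linear conjugate gradients for $(H_*,G_*)$, started from $g\in\mathcal V$. None of the first $m$ directions lies in $\ker H_*$, and none of the first $m+1$ gradients vanishes. Otherwise a nonzero polynomial of degree at most $m$ in $G_*^{-1}H_*$ would annihilate $G_*^{-1}g$. Since $H_*$ is positive semidefinite and $\mathcal V$ is compact, the curvatures and gradient norms are uniformly positive.

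The directions and gradients of an RCG cycle are rational functions of its first gradient, the metrics at the iterates and the mean Hessians over the steps. These functions are homogeneous of degree one in the first gradient. By the preceding paragraph, they are Lipschitz when that gradient is in $\mathcal V$ and the matrices are near $G_*$ and $H_*$.

Consider a cycle that starts sufficiently near $\xi_*$ with its normalised gradient in $\mathcal V$. Induction over its steps shows that every curvature is bounded below by a positive constant, and that every step length is of the order of the first gradient.

Let $\Lambda$ be the length of this cycle. Its metrics and mean Hessians differ from those at its first point by $O(\Lambda)$. Compare it with the linear cycle for those frozen matrices, which does not decrease $\Pi$. It follows that $\Pi(\nabla^2\mathcal F,G,\nabla\mathcal F)$ drops by at most $O(\Lambda)$ from one restart point to the next.

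This quantity starts at $\Pi_0+o(1)$, and the truncated path has length at most $h/2$. For small $h$, induction over the cycles shows that it stays above $\Pi_0/2$ at every restart point of the truncated path. The normalised gradients at these points therefore remain in $\mathcal V$, and the curvature bound holds on every segment. ∎

## References

S. Agmon, E. Benger, O. Ordentlich, and N. Tishby. Critical slowing down near topological transitions in rate-distortion problems. arXiv:2103.02646, 2021.

H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, 11:1–16, 1959.

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.

E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163:359–368, 2017.

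Th. Bröcker and L. Lander. *Differentiable Germs and Catastrophes*. Cambridge University Press, 1975.

A. I. Cohen. Rate of convergence of several conjugate gradient algorithms. *SIAM Journal on Numerical Analysis*, 9(2):248–259, 1972.

S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

D. Davis and D. Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393, 2026.

D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. *Mathematical Programming*, 2025. arXiv:2409.19791.

R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, and B. Yu. Singularity, misspecification and the convergence rate of EM. *Annals of Statistics*, 48(6):3161–3182, 2020.

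G. E. Forsythe. On the asymptotic directions of the s-dimensional optimum gradient method. *Numerische Mathematik*, 11:57–76, 1968.

A. Griewank. On solving nonlinear equations with simple singularities or nearly singular solutions. *SIAM Review*, 27(4):537–563, 1985.

J. Hensman, M. Rattray, and N. D. Lawrence. Fast variational inference in the conjugate exponential family. In *Advances in Neural Information Processing Systems 25*, 2012.

M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49(6):409–436, 1952.

A. Honkela, T. Raiko, M. Kuusela, M. Tornio, and J. Karhunen. Approximate Riemannian conjugate gradient learning for fixed-form variational Bayes. *Journal of Machine Learning Research*, 11:3235–3268, 2010.

A. Lim, Y. Liu, and F. Roosta. Conjugate direction methods under inconsistent systems. arXiv:2401.11714, 2024.

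R. Salakhutdinov, S. T. Roweis, and Z. Ghahramani. Optimization with EM and expectation-conjugate-gradient. In *Proceedings of the 20th International Conference on Machine Learning*, 2003.

J. Wang, V. Charisopoulos, and M. Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936, 2026.
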